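# Capacity of Associative Memory Networks Based Upon Extended Domains of Attraction: The Exponent $2-2^{-q}$ for Few Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**— *Independent uniform binary patterns are stored in a single layer of $n$ sigmoid units, each pattern having an invariant box around it. Self-connections and asymmetric weights are allowed. The $q$-th extended domain of a pattern consists of the inputs that reach its cone-like domain after $q$ feedback steps. We require this domain to contain every binary input with at most $r$ wrong bits. For each fixed $q$ and $1\le r\le n^{o(1)}$, the capacity is proved to be $n^{2-2^{-q}+o(1)}$. Recall in one, two and three updates thus has the exponents $1$, $3/2$ and $7/4$. The upper bound holds for all real weights and all nondecreasing activation functions with values in $[0,1]$. The exponent is attained by a polynomial time learning algorithm that uses no hidden units.*

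**Keywords**—Storage capacity, Extended domains of attraction, Recall time, Self-connections, Learning algorithm.

## 1. INTRODUCTION

An associative memory is judged by how many patterns it holds and by how quickly it restores a damaged one. This paper determines how the first quantity depends on the second when the damage consists of a few wrong bits.

Correlation recording stores on the order of $n/\ln n$ random patterns in $n$ units (McEliece et al., 1987), and recalls them in $O(\ln\ln n)$ updates (Komlós & Paturi, 1988). Optimal weights without self-connections store about $2n$ (Cover, 1965; Gardner, 1988). Cover's bound persists with self-connections if a wrong bit has to be repaired in one update, since each bit is then a threshold function of the others.

Strong self-connections make far more patterns fixed (Folli et al., 2017), but Rocchi et al. (2017) found that these fixed points of correlation recording do not withstand a single error. Large capacities with error correction have been obtained from higher order interactions (Krotov & Hopfield, 2016), specially designed patterns (Hillar & Tran, 2018), or hidden units (Shafiei Kafraj et al., 2026). These results do not settle what the ordinary single layer can do with random patterns in two or more updates.

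Niijima (1996) provided a framework for this question. He attached a cone-like domain to each stored pattern and showed that its preimages $D^0_\rho\subset D^1_\rho\subset\cdots$ under repeated feedback are nested. He proposed feedback as a way past the limitations of a single layer, but did not quantify the gain.

We show that the capacity associated with $D^q_\rho$ is
$$n^{2-2^{-q}+o(1)}$$
for independent uniform patterns with invariant boxes, fixed $q$, and between $1$ and $n^{o(1)}$ wrong bits. Each feedback step therefore halves the distance of the exponent from $2$. We know of no published determination of this exponent for any $q\ge1$. The definitions are given in Section 2.

The upper bound rests on a limit to the spread of information. In a heavily loaded network almost every unit keeps the value it is given, and one update can do little more than square the number of units that have reacted. This is proved in Section 3.

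Section 4 presents a learning algorithm that achieves this squaring. It passes messages through small displacements of units that continue to hold their own bits. Section 5 proves that the learnt network recalls correctly and derives the capacity. Remaining questions are discussed in Section 6.

## 2. EXTENDED DOMAINS OF STORED PATTERNS

We consider the network $\varphi=(\varphi_1,\dots,\varphi_n)$ given by
$$\varphi_i(x)=f(u_i(x)),\qquad u_i(x)=W_i\cdot x-\theta_i. \tag{1}$$
All units are updated together, and $\varphi^t$ denotes the $t$-th iterate. The weights and thresholds are arbitrary real numbers. Unless otherwise stated, $f(u)=1/(1+e^{-u})$.

The patterns $x^1,\dots,x^m$ are independent and uniform on $\{0,1\}^n$. We put $\sigma^\nu=2x^\nu-\mathbf 1$ and fix $0<\rho<1$. The cone-like domain of $x^\nu$ and its extended domains are
$$D_\rho(x^\nu)=\{x\in R^n\mid \sigma_i^\nu\,(u_i(x)-u_i(x^\nu))\ge-\rho\,|u_i(x^\nu)|\ \text{ for all } i\},$$
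$$D^q_\rho(x^\nu)=\{x\mid\varphi^q(x)\in D_\rho(x^\nu)\},\qquad q=0,1,2,\dots.$$
Niijima (1996) centres the extended domains at a fixed point next to $x^\nu$ in his theorems, and at $x^\nu$ in his computations. We use the latter centre.

For a binary vector $x$ and $0\le\varepsilon<1/2$, define the box
$$B_\varepsilon(x)=\{y\in[0,1]^n\mid\|y-x\|_\infty\le\varepsilon\}=(1-\varepsilon)x+\varepsilon[0,1]^n.$$
We say that the network *stores* the patterns if, for some such $\varepsilon$ and all $\nu$,
$$B_\varepsilon(x^\nu)\subset D_\rho(x^\nu),\qquad\varphi(D_\rho(x^\nu))\subset B_\varepsilon(x^\nu). \tag{2}$$
The extended domains are then nested, and an input in $D^q_\rho(x^\nu)$ stays in $B_\varepsilon(x^\nu)$ from update $q+1$ onward. Moreover,
$$\varphi(B_\varepsilon(x^\nu))\subset B_\varepsilon(x^\nu),\qquad\nu=1,\dots,m. \tag{3}$$
Condition (3) is the inequality associative condition, imposed on a box so that it survives feedback. The proof of Niijima's nesting theorem yields it under his hypotheses, with $\varepsilon^{(1-\rho)/2}$ in place of $\varepsilon$.

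The *capacity* $M_q(n,r)$ is the largest $m$ with the following property. With probability at least $1/2$, there is a network that stores all $m$ patterns and for which each $D^q_\rho(x^\nu)$ contains every binary vector within Hamming distance $r$ of $x^\nu$.

## 3. LIMIT ON THE NUMBER OF STORED PATTERNS

Let $\mu$ be the uniform measure on $\{0,1\}^n$. A *halfspace* is a subset of this cube of the form $\{x\mid w\cdot x>\theta\}$. We take $n$ large and put $L=\lceil32\ln n\rceil$.

A linear combination $S$ of independent uniform signs satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. The Paley–Zygmund inequality therefore gives
$$\Pr\left(S^2\ge\tfrac14\mathbb ES^2\right)\ge\tfrac3{16}. \tag{4}$$

Our first lemma describes how a small halfspace can be entered by changing few coordinates. Its measure estimate is a local tail bound of the kind studied by Keller & Klein (2019). Treating the largest weights separately is a standard device (Servedio, 2007).

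**LEMMA 1.** For every halfspace $H$ and every $s\ge1$, there are a halfspace $H^+$ and numbers $\lambda_1,\dots,\lambda_n\ge0$ such that
$$\mu(H^+)\le L\mu(H)+n^{-3},\qquad\sum_k\lambda_k\le5Ls,$$
and the following holds. If $x\notin H^+$ and $x'\in H$ agree outside a set $\Delta$ with $|\Delta|\le s$, then $\sum_{k\in\Delta}\lambda_k\ge1$.

*Proof.* Write $H=\{x\mid w\cdot x>\theta\}$, with the coordinates ordered so that $|w_1|\ge|w_2|\ge\cdots$. Define $\tau\ge0$ and $H^+$ by
$$4L\tau^2=\sum_{k>L}w_k^2,\qquad H^+=\{x\mid w\cdot x>\theta-\tau\}.$$

Divide the indices into their $L$ residue classes modulo $L$, and put $w_k=0$ for $k>n$. The $j$-th squared weight in any class is at least $w_{jL}^2$, which is at least the average of $w^2_{jL+1},\dots,w^2_{jL+L}$. Hence the squared weights in each class sum to at least $4\tau^2$.

Complementing the coordinates of one class preserves $\mu$ and adds $\sum w_k(1-2x_k)$ to $w\cdot x$, the sum being over that class. By (4) and symmetry, this increment is at least $\tau$ with probability at least $3/32$. The $L$ increments are independent. Outside a set of measure $e^{-3L/32}\le n^{-3}$, every point of $H^+$ is thus carried into $H$ by one of the $L$ complementations. This proves the bound on $\mu(H^+)$.

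Put $\lambda_k=1$ for $k\le L$. For $k>L$, put $\lambda_k=sw_k^2/\tau^2$, or $\lambda_k=0$ if $\tau=0$. The total is at most $L+4Ls$. The last assertion is clear if $\Delta$ contains an index $k\le L$. Otherwise,
$$\tau<w\cdot(x'-x)\le\Big(s\sum_{k\in\Delta}w_k^2\Big)^{1/2}.$$
This is impossible for $\tau=0$, and gives $\sum_{k\in\Delta}\lambda_k>1$ for $\tau>0$. ■

**THEOREM 1.** Let $n$ exceed an absolute constant, let $q\ge0$, and suppose that
$$m\ge m_0=10^6\,n^{2-2^{-q}}\ln^2n.$$
With probability at least $1-2/n$, the following holds for every nondecreasing $f:R\to[0,1]$, every network (1) satisfying (3), and every coordinate $j$. For at least half of the indices $\nu$, the input $x$ obtained by reversing bit $j$ of $x^\nu$ satisfies
$$|(\varphi^t(x))_j-x_j|\le\varepsilon,\qquad t=1,\dots,q+1.$$
That is, the error is still present after $q+1$ updates.

*Proof.* We use the Vapnik–Chervonenkis inequalities for relative deviations (Boucheron et al., 2005, Theorem 5.1). Let $\hat\mu$ be the empirical measure of $m$ independent uniform points. Halfspaces have VC dimension at most $n+1$, so we put $\Gamma=(n+1)\ln(2m+1)+\ln(4n^2)$. Each of the inequalities
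$$\mu(H)-\hat\mu(H)\le2\sqrt{\mu(H)\Gamma/m},\qquad\hat\mu(H)-\mu(H)\le2\sqrt{\hat\mu(H)\Gamma/m}$$
then holds for all halfspaces simultaneously, with probability at least $1-n^{-2}$.

Since $\Gamma/m$ decreases in $m$ and $m_0\le n^3$, we have $4\Gamma/m\le\delta$, where $\delta=16n\ln n/m_0$. We apply the first inequality to the patterns. For each $j$, we apply the second to the patterns with bit $j$ reversed, which are also independent and uniform. All these inequalities hold with probability at least $1-2/n$.

Now fix such patterns, a network and $j$. From here on, $\Pr$ refers to a uniform choice of $\nu$, and $x$ is the corresponding damaged input. For every halfspace $H$ we have
$$\Pr(x\in H)\le2\mu(H)+\delta,\qquad\text{and}\qquad\mu(H)\le\delta\ \text{ if $H$ contains no pattern}. \tag{5}$$

For $c\in\{0,1\}$, let $H_{i,c}$ be the set of binary $z$ such that $z_i=c$ and $|\varphi_i(y)-c|>\varepsilon$ for some $y\in B_\varepsilon(z)$. The maximum and the minimum of $u_i$ on $B_\varepsilon(z)$ are affine in $z$, and $f$ is monotone. The requirement $z_i=c$ can be enforced by a large coefficient. Hence $H_{i,c}$ is a halfspace. By (3) it contains no pattern, so $\mu(H_{i,c})\le\delta$.

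Let $\Delta_t$ be the set of units $i$ whose value has been more than $\varepsilon$ away from $x_i$ at some time up to $t$. Thus $\Delta_0=\emptyset$. We claim that
$$i\in\Delta_{t+1}\setminus\Delta_t\ \Longrightarrow\ \text{some } x'\in H_{i,x_i}\text{ agrees with $x$ outside }\Delta_t. \tag{6}$$
To see this, start from $\varphi^t(x)$ and move each coordinate in $\Delta_t$ to $0$ or $1$. Choose these values to maximize $u_i$ if $x_i=0$, and to minimize it if $x_i=1$. At the resulting point, $\varphi_i$ is still more than $\varepsilon$ away from $x_i$. This point lies in the box of a binary vector $x'$ that agrees with $x$ outside $\Delta_t$, which proves (6).

Put $p_1=6\delta$. By (5),
$$\Pr(i\in\Delta_1)\le\Pr(x\in H_{i,0}\cup H_{i,1})\le p_1.$$
If $np_1\le1/2$, at least half of the inputs belong to no $H_{i,c}$. For these inputs (6) gives $\Delta_t=\emptyset$ for all $t$, and we are done.

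Assume therefore that $np_1>1/2$. Define, for $t\ge1$,
$$s_t=2^{t+2}np_t,\qquad p_{t+1}=12Ls_tp_t.$$
Then $s_t\ge1$ and $p_t$ increases. Let $\mathcal E_t$ be the event that $|\Delta_{t'}|\le s_{t'}$ for all $1\le t'\le t$. We show by induction that
$$\Pr(\mathcal E_{t-1},\ i\in\Delta_t)\le p_t\qquad\text{for all } i. \tag{7}$$

The case $t=1$ has been proved. For the next step, apply Lemma 1 to $H_{i,0}$ and $H_{i,1}$ with $s=s_t$. Since $\delta>1/(12n)$, (5) gives
$$\Pr(x\in H^+_{i,c})\le2L\delta+2n^{-3}+\delta\le3L\delta.$$
Suppose that $\mathcal E_t$ holds, $i\in\Delta_{t+1}\setminus\Delta_t$, $x_i=c$ and $x\notin H^+_{i,c}$. Then (6) and Lemma 1 give $\sum_{k\in\Delta_t}\lambda_k\ge1$. By Markov's inequality and (7), this has probability at most $5Ls_tp_t$ for each $c$. Consequently,
$$\Pr(\mathcal E_t,\ i\in\Delta_{t+1})\le p_t+Lp_1+10Ls_tp_t\le p_{t+1},$$
which completes the induction.

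Markov's inequality and (7) also give $\Pr(\mathcal E_{t-1}\setminus\mathcal E_t)\le2^{-t-2}$. Hence $\Pr(\mathcal E_q)\ge3/4$.

Finally, the numbers $Q_t=96L\,2^tnp_t$ satisfy
$$Q_{t+1}=Q_t^2,\qquad Q_1=1152Ln\delta\le n^{2^{-q}}.$$
Thus $Q_{q+1}\le n$ and $p_{q+1}<1/4$. We conclude that $\Pr(j\in\Delta_{q+1})\le1/2$. ■

For fixed $q$ and large $n$, only the case $np_1>1/2$ occurs, and its proof never compares the weights used at different times. The bound therefore applies also to a multilayer network with $q+1$ different layers of width $n$, provided that every layer satisfies (3).

## 4. LEARNING ALGORITHM

The network we construct works as follows. Each unit keeps its bit by a strong self-connection. Each pattern is entrusted to a small set of *detectors*, which react to any error in it. A signal of size $b$ can be heard above the random bits of about $b^2$ units, and so can be repeated by about $b^2$ *relays*. After $q$ stages the signal exceeds $\sqrt n$, and every unit can hear it. Detectors and relays are ordinary visible units.

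We allow $q$ and $r$ to depend on $n$, and assume that
$$1\le m\le n^{2-2^{-q}}(2r\ln^2n)^{-8q-44}. \tag{8}$$
Let $\ell$ be the power of two with $r\ln^2n\le\ell<2r\ln^2n$. Then $\ell^{4q+22}\le n$, and for large $n$ we have $2q\le\ell$. The symbols $O$ and $o$ refer to $n\to\infty$ and are uniform in $q$, $r$, $m$ and all indices.

We need an interpolation lemma. It is the dual form of a known property of random sign matrices (see Litvak et al., 2005), and we include a short proof.

**LEMMA 2.** Let $\sigma^1,\dots,\sigma^k$ be independent uniform sign vectors in $R^n$, where $k\le n/\ln^2n$. With probability at least $1-e^{-n/128+o(n)}$, every $z\in R^k$ admits a vector $c$ such that
$$c\cdot\sigma^\nu=z_\nu\quad(\nu\le k),\qquad\|c\|_\infty\le32\|z\|_2/n.$$

*Proof.* Put $\Phi(\lambda)=\|\sum_\nu\lambda_\nu\sigma^\nu\|_1$. For a fixed unit vector $\lambda$, (4) and Hoeffding's inequality show that at least $n/8$ coordinates of this sum have modulus at least $1/2$, except with probability $e^{-n/128}$. In that case $\Phi(\lambda)\ge n/16$.

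The function $\Phi$ is $n\sqrt k$-Lipschitz. The unit sphere has a net of mesh $1/(32\sqrt k)$ with at most $(96\sqrt k)^k=e^{o(n)}$ points. Hence, with the stated probability, $\Phi\ge n/32$ on the whole sphere.

Since $\Phi$ is the support function of the convex set $\{(c\cdot\sigma^\nu)_\nu\mid\|c\|_\infty\le1\}$, this set contains the ball of radius $n/32$. ■

For $q=0$, we take $c_i$ of least maximum norm with $c_i\cdot\sigma^\nu=\sigma_i^\nu$ for all $\nu$, and put $u_i(x)=\ell\,c_i\cdot(2x-\mathbf 1)$. In the rest of this section, $q\ge1$.

**Arrangement of the units.** Put
$$T=\ell^7,\qquad\Lambda=\ell^{2q+5}.$$
Let $N$ be the largest power of two with $qTN\le n$. Then $\ell^4\Lambda^2\le n/\ell^8\le N\le n/\ell^7$.

Put $b_{q+1}=N$. For $t=q,\dots,1$, let $b_t$ be the smallest power of two that is at least $\Lambda\sqrt{b_{t+1}}$. Induction gives
$$\Lambda^2\le b_1\le\cdots\le b_{q+1},\qquad b_1\le4\Lambda^2N^{2^{-q}}. \tag{9}$$
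Divide $[N]=\{1,\dots,N\}$ into consecutive intervals of length $b_t$, and let $I_t(p)$ be the one containing $p$. These partitions are nested.

Label $qTN$ of the units by triples $(a,t,p)$, where $a\le T$ is the *channel*, $t\le q$ the *level* and $p\le N$ the *position*. Units of level $1$ are detectors, and those of higher level are relays. A set $\{a\}\times\{t\}\times I_t(p)$ is called a *block*.

Give each index $\nu$ a position $p_\nu$, without looking at the patterns, so that each interval $I_1(p)$ receives at most $K=\lfloor n/(\ell^{12}\Lambda^2)\rfloor$ indices. This is possible because (8) and (9) give
$$KN/b_1\ge\tfrac18\,n^{2-2^{-q}}\ell^{-8q-40}\ge m.$$
The detector $(a,1,p)$ *serves* $\nu$ if $p\in I_1(p_\nu)$. No other unit serves $\nu$. Assigning a group of points to each unit goes back to Baum (1988).

**Amplitudes.** For $1\le t\le q$, define
$$\eta_1=1,\quad\eta_t=1/\ell\ \ (t\ge2),\qquad A_t=\eta_tb_t/2,\qquad\pi_t=\ell^{2t-2q-4},\qquad\gamma=\frac1{\ell^5A_q}.$$
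A reacting unit of level $t$ will move by $\eta_t$, with relative error at most $\pi_t$. A reacting block will then move by about $A_t$ in total. Note that $\pi_1=\ell^3/\Lambda$ and $\pi_q=\ell^{-4}$.

We have
$$\frac{\Lambda\sqrt{b_{t+1}}}{2\ell}\le A_t\le2A_q,\qquad\frac1{\ell^{3/2}\Lambda\sqrt n}\le\gamma\le\frac2{\Lambda\sqrt n},\qquad\gamma\le\frac4{\ell^5b_1}. \tag{10}$$
To check $A_1\le2A_q$ when $q\ge2$, observe that $b_q\ge\ell^2\Lambda^2$, so $b_1\le2\Lambda\sqrt{b_q}\le2b_q/\ell$. The remaining inequalities follow from this and the definitions.

**Weights.** Draw independent uniform vectors $g^1,\dots,g^T\in\{-1,1\}^n$. For a set $U$ of units, write $S_U(y)=\sum_{k\in U}y_k$. Every unit receives the correcting input
$$C_i(y)=-\frac{\ell}{TA_q}\sum_{a=1}^Tg_i^a\,S_{\{a\}\times\{q\}\times[N]}(y).$$
Put $\beta=\ln(\ell-1)/\ell$, so that $f(-\ell\beta)=1/\ell$. A relay $i=(a,t,p)$ also receives
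$$R_i(y)=\frac{1-\beta}{A_{t-1}}\,S_{\{a\}\times\{t-1\}\times I_t(p)}(y).$$
A detector $i$ in channel $a$ and block $P$ also receives
$$R_i(y)=\gamma\sum_{k=1}^n(g_k^a-\ell^{-3})y_k+c_i\cdot y-\frac8{b_1}S_P(y).$$
For unlabelled units, $R_i=0$. The network is defined by
$$u_i(x)=G_iv_i(x),\qquad v_i(x)=2y_i+C_i(y)+R_i(y),\qquad y=x-\tfrac12\mathbf 1, \tag{11}$$
where $G_i=\ell/\gamma$ for detectors and $G_i=\ell$ otherwise.

Only the vectors $c_i$ are learnt. For each detector we minimize $\|c_i\|_\infty$ subject to
$$v_i(x^\nu)=\begin{cases}-\gamma/2,&x_i^\nu=0,\\ \ell,&x_i^\nu=1,\end{cases}\qquad\text{for all $\nu$ served by } i. \tag{12}$$
Ties are broken by a fixed rule, and $c_i=0$ if there is no solution. Learning thus consists of at most $n$ linear programs of polynomial size.

The next lemma collects the probabilistic facts that we need. Part (d) is the linear estimator of one-bit compressed sensing (Plan & Vershynin, 2013).

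**LEMMA 3.** With probability $1-o(1)$, all of the following hold.

(a) Every system (12) is solvable, and $\|c_i\|_\infty=o(\gamma\ell^{-3})$.

(b) If unit $i$ does not serve $\nu$, then $v_i(x^\nu)=\sigma_i^\nu+o(\pi_1)$.

(c) For every block $P$ of level $t$, every $\nu$ and every $a$, the set $Z=\{k\in P\mid x_k^\nu=0\}$ satisfies $|Z|=b_t/2+o(\pi_1b_t)$ and $S_Z(g^a)=o(\pi_1b_t)$.

(d) Let $e\in\{0,\pm1\}^n$ have between $1$ and $r$ nonzero entries, and put $F(e)=\{a\mid g^a\cdot e\ge1\}$. Then $|F(e)|\ge T/5$, and there is $\kappa_e\ge1/(2r)$ such that
$$\Big|\frac1T\sum_{a\in F(e)}g_i^a-\kappa_ee_i\Big|\le\ell^{-3}\qquad\text{for all } i.$$

*Proof.* Let $h$ be independent of a uniform sign vector $\sigma$. Hoeffding's inequality gives $|h\cdot\sigma|\le\|h\|_2\ln n$, except with probability $2e^{-(\ln^2n)/2}$. We use this only polynomially many times. Since $b_t\ge\Lambda^2$, it proves (c).

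By (9) and (10), the linear form $C_i+R_i$, with $c_i$ omitted, has Euclidean norm $O(\ell/\Lambda)$. Its value at every $x^\nu-\frac12\mathbf 1$ is therefore $o(\pi_1)$.

It follows that (12) prescribes at most $K$ values $c_i\cdot\sigma^\nu$, each of modulus at most $2\ell$. Lemma 2 and (10) give
$$\|c_i\|_\infty\le64\ell\sqrt K/n\le64\gamma\ell^{-7/2}.$$
This proves (a), and gives $\|c_i\|_2=o(1/\Lambda)$. The vector $c_i$ is independent of the patterns that $i$ does not serve, so (b) follows too.

For (d), symmetry and $\Pr(g^a\cdot e=0)\le1/2$ give $\Pr(a\in F(e))\ge1/4$. Let $e$ have $s$ nonzero entries, and let $S'$ be a sum of $s-1$ independent uniform signs. Conditioning on $g_i^a$ gives
$$\mathbb E\big[g_i^a\,1_{\{a\in F(e)\}}\big]=\kappa_ee_i,\qquad\kappa_e=\tfrac12\Pr(S'\in\{0,1\})\ge\frac1{2s}.$$
The last inequality holds because a central value is the most likely of the $s$ values of $S'$.

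By Hoeffding's inequality, each of the averages in (d), including $|F(e)|/T$, deviates from its mean by more than $\ell^{-3}$ with probability at most $2e^{-\ell/2}$. There are $e^{O(r\ln n)}$ such averages, and $\ell\ge r\ln^2n$. ■

## 5. RECALL IN THE LEARNT NETWORK

**THEOREM 2.** Let $q\ge0$, $r\ge1$ and $m$ satisfy (8). With probability $1-o(1)$, the network of Section 4 has the following properties.

1. Its weights and thresholds are bounded by a fixed power of $n$, and it stores all $m$ patterns.
2. Each $B_\varepsilon(x^\nu)$ contains a fixed point that attracts all the extended domains of $x^\nu$.
3. Each $D^q_\rho(x^\nu)$ contains every binary vector within Hamming distance $r$ of $x^\nu$.

*Proof.* We work on the event of Lemma 3, or on that of Lemma 2 if $q=0$.

*Step 1: storage.* Put $\varepsilon=e^{-(1-\rho)\ell/4}$, which decreases faster than any power of $n$. For $q\ge1$ we have $\gamma,\pi_1\ge1/n$. In all cases the weights and thresholds are polynomially bounded, and
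$$\sigma_i^\nu u_i(x^\nu)\ge\ell/2.$$
On $B_\varepsilon(x^\nu)$ each $u_i$ varies by $o(1)$, so this box lies in $D_\rho(x^\nu)$. On $D_\rho(x^\nu)$ we have $\sigma_i^\nu u_i\ge(1-\rho)\ell/2$. This proves (2), and shows that $f'(u_i)\le\varepsilon$ there. Hence $\varphi$ is a contraction of the box into itself. Properties 1 and 2 follow.

If $q=0$, then $r$ errors change $u_i$ by at most $64\ell r\sqrt m/n=o(\ell)$, which proves property 3. Assume from now on that $q\ge1$.

*Step 2: the form of the trajectory.* Fix $\nu$ and a binary input $x\ne x^\nu$ with at most $r$ errors. Put $e=x-x^\nu$ and let $E$ be its support. Define
$$P_t^a=\{a\}\times\{t\}\times I_t(p_\nu),\qquad Z_t^a=\{k\in P_t^a\setminus E\mid x_k^\nu=0\}.$$
The detectors serving $\nu$ are those in the blocks $P_1^a$. We call such a detector *sensitive* if $x_i^\nu=0$ and *anchored* if $x_i^\nu=1$.

A unit is *held* at a given state if $\sigma_i^\nu u_i\ge\ell/4$ there. Its next output is then within $\varepsilon$ of $x_i^\nu$. A displacement $d$ from $x^\nu$ changes $v_i$ by
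$$\psi_i(d)=2d_i+C_i(d)+R_i(d).$$

We shall find a set $F$ of channels, differing from $F(e)$ in at most $r$ elements, such that for $1\le t\le q$ the vector $d=\varphi^t(x)-x^\nu$ satisfies
$$\begin{aligned}|d_k/\eta_t-1|&\le\pi_t&&\text{for } k\in\textstyle\bigcup_{a\in F}Z_t^a,\\ |d_k|&\le\varepsilon&&\text{for all other } k\notin E,\text{ and for all anchored } k.\end{aligned} \tag{13}$$
For the remaining units of $E$, we use only that their values lie in $[0,1]$. Note that $T/6\le|F|\le T$.

*Step 3: the first update.* For every unit,
$$|C_i(e)|\le\frac{\ell r}{TA_q}=\frac{\gamma r}{\ell}=o(\gamma).$$
For a relay, $R_i(e)=o(1)$. For a detector in channel $a$ and block $P$,
$$R_i(e)=\gamma\,(g^a\cdot e+o(1))-\frac8{b_1}S_P(e)=o(1).$$
By Lemma 3(b), every unit outside $E$ that does not serve $\nu$ is held. Every anchored unit is held too, even if it lies in $E$, since it has $v_i(x)\ge\ell-3$.

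For $i\in Z_1^a$, (12) gives
$$v_i(x)=\gamma\left(g^a\cdot e-\tfrac12+o(1)\right)-\frac8{b_1}S_{P_1^a}(e).$$
Suppose first that the integer $S_{P_1^a}(e)$ vanishes. Then $|v_i(x)|\ge\gamma/4$, and the sign is positive exactly when $a\in F(e)$. If this integer does not vanish, the last term dominates by (10), and again $|v_i(x)|\ge\gamma/4$. The second case occurs in at most $r$ channels.

In both cases the sign is the same throughout $Z_1^a$. Let $F$ be the set of channels in which it is positive. Since $G_i=\ell/\gamma$, we obtain (13) for $t=1$.

*Step 4: the inputs at time $t$.* Assume (13) for some $t\le q$. Let $U$ be a union of blocks of a single level in channel $a$. Lemma 3(c) gives
$$S_U(d)=\begin{cases}A_t(1+O(\pi_t)),&a\in F\text{ and }P_t^a\subset U,\\ O(r),&\text{otherwise}.\end{cases} \tag{14}$$
Here and below we use $r/A_{t'}=o(\pi_1)$ for all $t'\le q$, which follows from (9) and (10).

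In the same way, $\sum_kd_k$ and $\|d\|_1$ both equal $|F|A_t(1+o(1))$. By the second part of Lemma 3(c), every channel $a$ satisfies
$$g^a\cdot d=O(\pi_t|F|A_t)=o(\ell^{-3}|F|A_t).$$
Put $h_t=\gamma\ell^{-3}|F|A_t$. These estimates and Lemma 3(a) show that every detector $i$, with block $P$, receives
$$R_i(d)=-h_t(1+o(1))-\frac8{b_1}S_P(d). \tag{15}$$
Thus the travelling signal inhibits all detectors. By (10) and the definition of $\gamma$,
$$\gamma\le h_t\le2/\ell,\qquad h_q\ge1/(6\ell).$$

If $t<q$, the entries of $d$ at level $q$ have total modulus at most $r+1$, so $C_i(d)=o(\gamma)$. If $t=q$, then (14) and Lemma 3(d) give
$$C_i(d)=-\frac\ell T\sum_{a\in F}g_i^a+O(\ell\pi_q)=-\ell\kappa_ee_i+O(\ell^{-2}).$$
In summary,
$$C_i(d)=\begin{cases}o(\gamma),&t<q,\\-\ell\kappa_ee_i+o(h_q),&t=q.\end{cases} \tag{16}$$

*Step 5: the response of each unit.* We distinguish four cases.

(i) Let $i$ be anchored. Then $|d_i|\le\varepsilon$ and $e_i\le0$. Equations (14)–(16) give $\psi_i(d)\ge-5$, whereas $v_i(x^\nu)=\ell$. The unit is held.

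(ii) Let $i\notin E$ be sensitive, with block $P=P_1^a$. If $t=1$ and $a\in F$, then
$$2d_i-\frac8{b_1}S_P(d)\le2-4+o(1)<0.$$
Otherwise $|d_i|\le\varepsilon$. Within $P$, only anchored units can have $d_k<0$, and these have $d_k\ge-\varepsilon$. The same expression is therefore at most $10\varepsilon$. In either case, (15) and (16) give
$$\psi_i(d)\le10\varepsilon-h_t(1+o(1))<0,$$
and the unit is held.

(iii) Let $t<q$ and $i\in P_{t+1}^a\setminus E$ with $a\in F$. By Lemma 3(b), (14) and (16),
$$v_i(x^\nu+d)=\sigma_i^\nu+1-\beta+O(\pi_t).$$
If $x_i^\nu=1$, the unit is held. If $x_i^\nu=0$, we use $0<(\ln f)'<1$ to see that its next output is
$$f(-\ell\beta+O(\ell\pi_t))=\ell^{-1}(1+O(\ell\pi_t)).$$
The relative error is at most $\ell^2\pi_t=\pi_{t+1}$.

(iv) Let $i$ be any other unit outside $E$. It does not serve $\nu$, so $|d_i|\le2/\ell$. The only relays that read $P_t^a$ through $R_i$ are those in $P_{t+1}^a$, and there are none if $t=q$. Hence (14)–(16) give $\psi_i(d)=o(1)$, and the unit is held.

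For $t<q$, these cases prove (13) at time $t+1$. By induction, (13) holds at time $q$.

*Step 6: correction.* Take $t=q$. Cases (i), (ii) and (iv) show that
$$\sigma_i^\nu\psi_i(d)\ge-o(1)\,|v_i(x^\nu)|$$
for every $i\notin E$. For $i\in E$ we have $e_i=-\sigma_i^\nu$ and $2d_i+R_i(d)=O(1)$. Thus (16) gives
$$\sigma_i^\nu\psi_i(d)\ge\ell\kappa_e-O(1)\ge\tfrac12\ln^2n-O(1)>0.$$
After multiplication by $G_i$, these inequalities give $\varphi^q(x)\in D_\rho(x^\nu)$. This proves property 3. ■

We can now state the capacity law.

**THEOREM 3.** For every fixed $q\ge0$ and $1\le r\le n^{o(1)}$,
$$M_q(n,r)=n^{2-2^{-q}+o(1)}.$$
If $r$ is also fixed, then $M_q(n,r)$ equals $n^{2-2^{-q}}$ up to powers of $\ln n$.

*Proof.* Theorem 2 gives the lower bound. For the upper bound, recall that (2) implies (3). An input supplied by Theorem 1 has its $j$-th coordinate at distance at least $1-\varepsilon>\varepsilon$ from $x_j^\nu$ after $q+1$ updates. It therefore lies outside $D^q_\rho(x^\nu)$. ■

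**COROLLARY.** (a) Consider networks of binary threshold units in which every pattern is a fixed point and any $r$ errors are corrected in two updates. For fixed $r\ge1$, their capacity is $n^{3/2}$ up to powers of $\ln n$.

(b) Let $m=\lfloor n^2\exp(-24(\ln\ln n)^2)\rfloor$. The least $q$ with $M_q(n,1)\ge m$ is $(1+o(1))\log_2\ln n$.

*Proof.* The upper bound in (a) is Theorem 1 with $q=1$ and $\varepsilon=0$. For $q=1$ the construction has no relays. The recall argument then uses only that outputs lie in $[0,1]$ and that large fields give nearly binary outputs of the corresponding sign. It applies to threshold units as well.

For (b), the choice $q=\lceil\log_2\ln n\rceil$ satisfies (8) for large $n$, since $16/\ln2<24$. Conversely, Theorem 1 forces $2^{-q}\ln n\le25(\ln\ln n)^2$. ■

## 6. CONCLUDING REMARKS

We determined the capacity exponent of every extended domain of attraction, for independent uniform patterns with invariant boxes and inputs with $n^{o(1)}$ wrong bits. The familiar linear capacity is the first term of the sequence $n,\ n^{3/2},\ n^{7/4},\dots$, and every further feedback step gains a power of $n$. Using different weights at each step does not improve the exponents, as long as every layer satisfies (3).

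The results are asymptotic. The logarithmic powers in (8) are too large for the guarantee to apply at practical sizes, and we report no simulations. The construction uses asymmetric weights and strong self-connections. It gives no control of spurious memories, and it does not cover gray level noise or a constant fraction of wrong bits.

The graded response enters the construction only through the relays, which pass on a message without losing their own bits. A binary unit cannot be displaced in this way. Whether threshold networks attain the exponent $2-2^{-q}$ for $q\ge2$ is left open, as is the exact dependence on $r$ when $r$ is a power of $n$.

## REFERENCES

- Baum, E. B. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity*, **4**, 193-215.
- Boucheron, S., Bousquet, O. & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323-375.
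- Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, **14**, 326-334.
- Folli, V., Leonetti, M. & Ruocco, G. (2017). On the maximum storage capacity of the Hopfield model. *Frontiers in Computational Neuroscience*, **10**, 144.
- Gardner, E. (1988). The space of interactions in neural network models. *Journal of Physics A*, **21**, 257-270.
- Hillar, C. J. & Tran, N. M. (2018). Robust exponential memory in Hopfield networks. *Journal of Mathematical Neuroscience*, **8**, 1.
- Keller, N. & Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. *Discrete Analysis*, **2019:13**.
- Komlós, J. & Paturi, R. (1988). Convergence results in an associative memory model. *Neural Networks*, **1**, 239-250.
- Krotov, D. & Hopfield, J. J. (2016). Dense associative memory for pattern recognition. *Advances in Neural Information Processing Systems*, **29**.
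- Litvak, A. E., Pajor, A., Rudelson, M., Tomczak-Jaegermann, N. & Vershynin, R. (2005). Euclidean embeddings in spaces of finite volume ratio via random matrices. *Journal für die reine und angewandte Mathematik*, **589**, 1-19.
- McEliece, R. J., Posner, E. C., Rodemich, E. R. & Venkatesh, S. S. (1987). The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory*, **33**, 461-482.
- Niijima, K. (1996). Learning of associative memory networks based upon cone-like domains of attraction. *DOI Technical Report*, **126**, Kyushu University.
- Plan, Y. & Vershynin, R. (2013). Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Inform. Theory*, **59**, 482-494.
- Rocchi, J., Saad, D. & Tantari, D. (2017). High storage capacity in the Hopfield model with auto-interactions: Stability analysis. arXiv:1704.07741.
- Servedio, R. A. (2007). Every linear threshold function has a low-weight approximator. *Computational Complexity*, **16**, 180-209.
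- Shafiei Kafraj, M., Krotov, D. & Latham, P. E. (2026). A biologically plausible dense associative memory with exponential capacity. arXiv:2601.00984.
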